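\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ho}{\mathcal{H}^o}
\newcommand{\Rad}{\mathfrak{R}_N}
\newcommand{\sm}{\mathfrak{s}}

\title{A Short Proof of the Learning Bound for the Wasserstein Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein loss lets a learner take account of distances between labels. Frogner, Zhang, Mobahi, Araya-Polo and Poggio bounded the excess risk of its empirical minimizer by the Rademacher complexity of the scores that enter the softmax. Their proof combines symmetrization, a multivariate contraction inequality and McDiarmid's inequality with results from optimal transport. In this paper we derive the bound from a single supermartingale, which starts at the complexity term and ends above the excess risk. Its drift is controlled by looking at one random sign in one coordinate. The complete proof takes about a page, and its only outside ingredient is Hoeffding's lemma. It lowers the constant from $32$ to $4$ and applies to every non-negative cost matrix.
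\end{abstract}

\section{Introduction}

We study how well a predictor of label distributions generalizes when it is trained with an optimal transport cost. Such a cost is useful when some labels are closer than others. An image tagger that puts its mass on \emph{lake} when the answer is \emph{river}, for example, should pay less than one that puts it on \emph{car}. Frogner et al.\ \cite{frogner} introduced this \emph{Wasserstein loss} for supervised learning. Their main theorem \cite[Theorem 5.1]{frogner} concerns $K$ labels at distances at most $C_M$, and predictors that apply a softmax to a class $\Ho$ of score functions. It says that with probability at least $1-\delta$, empirical risk minimization on $N$ examples has excess $W_1$ risk at most
\begin{equation}
\label{eq:original}
32KC_M\Rad(\Ho)+2C_M\sqrt{\frac{\log(1/\delta)}{2N}}.
\end{equation}

A bound of this kind is usually proved in three passes over the sample. Concentration reduces the uniform deviation to its mean. Symmetrization bounds the mean by the Rademacher complexity of the losses. Contraction then bounds the complexity of the losses by that of the scores. The last pass is the delicate one, because the loss depends on all $K$ scores at once.

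In this paper, we make one pass. The difference between the losses of two predictors at a point is controlled by the single coordinate in which their scores differ most. Letting the random sign of that coordinate choose between the two predictors, we compare a centered loss \emph{directly} with a signed sum of scores. This comparison is exactly the drift condition for a supermartingale, and the tail bound for that supermartingale is the theorem.

Our contribution is the resulting proof. It uses no ghost sample, no complexity of the loss class and no quoted contraction or Khintchine inequality. On the transport side it uses one explicit plan, and needs neither the triangle inequality for the Wasserstein distance nor the derivative of the softmax. It gives \eqref{eq:original} with $4$ in place of $32$ and the same confidence term, for $W_p^p$ with any $p\geq1$.

\section{Related work}

The three-pass scheme is standard \cite{bartlett}. The proof in \cite[Appendix B]{frogner} follows it, using McDiarmid's inequality \cite{mcdiarmid}, a ghost sample, and a multivariate form of Talagrand's lemma \cite{ledoux} that is quoted without proof. To apply that lemma it writes the labels as softmax outputs, and it obtains a Lipschitz constant from the triangle inequality for $W_1$, a total variation bound \cite[Theorem 6.15]{villani} and an estimate of softmax gradients. The simplest route to \eqref{eq:original} that we know from later work keeps this scheme and substitutes Maurer's vector contraction inequality \cite{maurer} (see also \cite{cortes}), which is proved by a separate induction over the sample together with Khintchine's inequality. Contraction for the $\ell_\infty$ norm is studied in \cite{foster} through chaining and fat-shattering dimensions. This improves the dependence on $K$, at the price of logarithmic factors and a worst-case complexity. In \cite{khribch}, convex order gives a contraction principle without symmetrization in a different setting, that of centered scalar coefficients under a tail bound.

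Several ideas in our proof are borrowed. The ratio bound for the softmax is the calculation behind the exponential mechanism of differential privacy \cite{mcsherry}. Keeping the common mass of two distributions and coupling the rest independently is a classical device. The final exponential moment argument is that of Hoeffding and Azuma \cite{hoeffding,azuma}, which also underlies McDiarmid's inequality. Two lines of work are closest to ours. One is the two-point proof of contraction due to Meir and Zhang \cite{meir} and extended to vectors by Maurer \cite{maurer}. Proposition~\ref{prop:compare} is a variant of their inductive step, in which the left side has not been symmetrized and the choice of one coordinate replaces Khintchine's inequality. The other is the \emph{random playout} of Rakhlin, Shamir and Sridharan \cite{rakhlin} in online learning. Our supermartingale has the shape of their potential, with observed losses for the past and random signs for the future.

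\section{Learning with softmax outputs and a transport cost}

\subsection{Problem setup and notation}

Let $\Delta$ be the probability simplex in $\RR^K$. The training examples $z_i=(x_i,y_i)$, $1\leq i\leq N$, are independent copies of a random pair $z=(x,y)\in\mathcal{X}\times\Delta$. The hypothesis space is $\mathcal{H}=\sm\circ\Ho$, where $\Ho$ is a class of score functions $f=(f_1,\ldots,f_K):\mathcal{X}\to\RR^K$ and $\sm$ is the softmax, $\sm_k(u)=e^{u_k}/\sum_j e^{u_j}$. Suprema and infima over $f$ or $g$ range over $\Ho$. As is customary, we take the random quantities that appear to be measurable.

\subsection{The Wasserstein loss and the Rademacher complexity}

\begin{definition}[Wasserstein Loss \cite{frogner}]
Fix a cost matrix $M\in\RR_+^{K\times K}$ with largest entry $C_M$. For $a,y\in\Delta$, let
\[
W(a,y)=\min_{T\in\Pi(a,y)}\langle T,M\rangle,\qquad
\Pi(a,y)=\{T\in\RR_+^{K\times K}: T\mathbf{1}=a,\ T^\top\mathbf{1}=y\}.
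\]
The loss and the risk of $f\in\Ho$ are $\ell(f,z)=W(\sm(f(x)),y)$ and $R(f)=\EE_z\,\ell(f,z)$.
\end{definition}

When $M$ lists the $p$-th powers of a ground metric on the labels, $W$ is $W_p^p$. Every plan has total mass one, so $0\leq\ell\leq C_M$.

\begin{definition}[Rademacher Complexity]
With $\varepsilon_1,\ldots,\varepsilon_N$ independent uniform signs, let
\[
\Rad(\Ho)=\max_{1\leq k\leq K}\ \EE_{x_1,\ldots,x_N}\EE_\varepsilon\sup_f\frac1N\sum_{i=1}^N\varepsilon_i f_k(x_i).
\]
\end{definition}

In \cite{frogner} the complexity is defined for real-valued classes and is applied to $\Ho$ coordinate by coordinate. Any real-valued class containing all the coordinate functions has complexity at least the one above, with or without absolute values in the definition. Our bound therefore holds under those conventions too.

\section{Comparison with random signs via a single coordinate}

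A small change in the scores leaves most of the predicted mass where it was, so most of a transport plan can be reused. This gives the one continuity property that we need.

\begin{proposition}
\label{prop:lipschitz}
For all $u,v\in\RR^K$ and $y\in\Delta$,
\[
W(\sm(u),y)-W(\sm(v),y)\leq 2C_M\|u-v\|_\infty.
\]
\end{proposition}

The norm on the right is attained at a single coordinate. As a result, one centered loss can be exchanged for a signed sum of scores, whatever else stands inside the supremum.

\begin{proposition}
\label{prop:compare}
Let $\sigma$ be uniform on $\{-1,1\}^K$. For every function $A:\Ho\to\RR$,
\begin{equation}
\label{eq:compare}
\EE_z\sup_f\big[A(f)+R(f)-\ell(f,z)\big]\leq
\EE_x\EE_\sigma\sup_f\big[A(f)+4C_M\langle\sigma,f(x)\rangle\big],
\end{equation}
where the value $+\infty$ is allowed.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:compare}.

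\section{Statistical properties of the empirical risk minimizer}

Let $\hat f$ minimize $\sum_{i=1}^N\ell(f,z_i)$ over $\Ho$, so that $\sm\circ\hat f$ is the empirical risk minimizer in $\mathcal{H}$.

\begin{theorem}
\label{thm:main}
For every non-negative cost matrix $M$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
R(\hat f)\leq\inf_f R(f)+4KC_M\Rad(\Ho)+2C_M\sqrt{\frac{\log(1/\delta)}{2N}}.
\end{equation}
\end{theorem}

Taking $M$ to be the ground metric gives Theorem 5.1 of \cite{frogner}, since $\Rad(\Ho)\geq0$. The proof, in Appendix~\ref{app:main}, reveals the examples one at a time and represents the unseen ones by random signs. The scores need not be bounded, and the labels may have zero entries.

In particular the labels may be one-hot, and the multiclass bound \cite[Proposition 5.2]{frogner} inherits the smaller constant by the argument given there. Indeed, if $y$ is concentrated on the class $\kappa$ and $\hat\kappa$ is a class of largest predicted probability, then every plan moves mass at least $1/K$ from $\hat\kappa$ to $\kappa$. Hence $\EE_z M_{\hat\kappa,\kappa}\leq KR(\hat f)$.

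\section{Conclusions and future work}

We have proved the learning bound for the Wasserstein loss from an explicit transport plan, a comparison for one example and one supermartingale. The loss entered only through its range and Proposition~\ref{prop:lipschitz}, so the argument applies to any bounded loss that is Lipschitz in the $\ell_\infty$ norm of the scores.

A natural next case is the relaxed loss of \cite{frogner} for unnormalized measures. There the total mass is unbounded, and both properties would need substitutes.

\appendix

\section{Comparison with random signs}
\label{app:compare}

In both appendices we write $C=C_M$.

\begin{proof}[Proof of Proposition~\ref{prop:lipschitz}]
Put $d=\|u-v\|_\infty$ and $\rho=e^{-2d}$. From $v$ to $u$, the numerator and the denominator of $\sm_k$ each change by a factor of at most $e^d$. So the vector $r=\sm(u)-\rho\,\sm(v)$ is non-negative, and its mass is $1-\rho\leq2d$. If $T\in\Pi(\sm(v),y)$ is optimal, then
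\[
\rho T+ry^\top\in\Pi(\sm(u),y),
\]
and this plan costs at most $W(\sm(v),y)+2Cd$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Let $B(x)=\EE_\sigma\sup_f[A(f)+4C\langle\sigma,f(x)\rangle]$. Given $z=(x,y)$ and $f,g\in\Ho$, choose a coordinate $k$ and a sign $\eta$ with $\eta\,(f_k(x)-g_k(x))=\|f(x)-g(x)\|_\infty$. Bound the supremum in $B(x)$ from below by its term at $f$ when $\sigma_k=\eta$, and by its term at $g$ otherwise. The other signs average to zero, so
\begin{align*}
B(x)&\geq\tfrac12A(f)+\tfrac12A(g)+2C\|f(x)-g(x)\|_\infty\\
&\geq\big[\tfrac12A(f)+\ell(f,z)\big]+\big[\tfrac12A(g)-\ell(g,z)\big],
\end{align*}
where the second line is Proposition~\ref{prop:lipschitz}. Take the supremum over $g$, then the expectation over $z$, and then the supremum over $f$:
\begin{align*}
\EE_xB(x)&\geq\sup_f\big[\tfrac12A(f)+R(f)\big]+\EE_z\sup_g\big[\tfrac12A(g)-\ell(g,z)\big]\\
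&\geq\EE_z\sup_f\big[A(f)+R(f)-\ell(f,z)\big].\qedhere
\end{align*}
\end{proof}

\section{The statistical learning bound}
\label{app:main}

We use Hoeffding's lemma \cite{hoeffding}: if $X$ takes values in an interval of length $2C$, then $\EE e^{\lambda X}\leq e^{\lambda\EE X+\lambda^2C^2/2}$ for all real $\lambda$.\footnote{For completeness, $\psi(\lambda)=\log\EE e^{\lambda X}$ has $\psi(0)=0$ and $\psi'(0)=\EE X$. Also $\psi''(\lambda)$ is the variance of a law on the same interval, so it is at most $C^2$.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $C>0$ and $\Rad(\Ho)<\infty$. Fix $g\in\Ho$ and put
\[
D(f,z)=\big[R(f)-\ell(f,z)\big]-\big[R(g)-\ell(g,z)\big].
\]
The second bracket has mean zero and does not involve $f$, so \eqref{eq:compare} holds with $D(f,z)$ in place of $R(f)-\ell(f,z)$. Let $\sigma_1,\ldots,\sigma_N$ be uniform on $\{-1,1\}^K$, independent of each other and of the sample. For $0\leq j\leq N$, define a function of $z_1,\ldots,z_j$ by
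\[
V_j=\EE_{x_{j+1},\ldots,x_N}\EE_{\sigma_{j+1},\ldots,\sigma_N}\sup_f
\Big[\sum_{i\leq j}D(f,z_i)+4C\sum_{i>j}\langle\sigma_i,f(x_i)\rangle\Big].
\]
The choice $f=g$ shows that the average over the signs is non-negative, so the expectations over the data are defined and may be taken in any order. At the two ends,
\begin{equation}
\label{eq:ends}
V_0\leq4NKC\,\Rad(\Ho),\qquad
V_N\geq\sum_{i=1}^ND(\hat f,z_i)\geq N\big(R(\hat f)-R(g)\big).
\end{equation}
The first bound takes a separate supremum in each of the $K$ coordinates. The second holds because $\hat f$ has no more empirical loss than $g$.

Now fix $j\geq1$ and $z_1,\ldots,z_{j-1}$. Apply \eqref{eq:compare} with $A(f)$ the sum of the terms with $i\neq j$ in the definition of $V_j$, and average over the variables with $i>j$. This gives $\EE_{z_j}V_j\leq V_{j-1}$, and in particular every $V_j$ is almost surely finite. Changing $z_j$ moves every $D(f,z_j)$, and hence $V_j$, by at most $2C$. So for $\lambda>0$, Hoeffding's lemma gives
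\[
\EE_{z_j}e^{\lambda V_j}\leq e^{\lambda V_{j-1}+\lambda^2C^2/2}.
\]
Iterate this over $j$ and apply Markov's inequality. With $t=2C\sqrt{\log(1/\delta)/(2N)}$ and $\lambda=t/C^2$,
\[
\PP(V_N>V_0+Nt)\leq e^{-\lambda Nt+N\lambda^2C^2/2}=e^{-Nt^2/(2C^2)}=\delta.
\]
By \eqref{eq:ends}, the event $R(\hat f)>R(g)+4KC\,\Rad(\Ho)+t$ has probability at most $\delta$. Along a sequence of $g$ whose risks decrease to $\inf_fR(f)$, these events increase to the event that \eqref{eq:main} fails. That event therefore also has probability at most $\delta$.
\end{proof}

\end{document}
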